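# Two lower bounds for convex subproblems in sequential semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the nonconvex quadratic subproblems of sequential semidefinite programming can be solved by a few calls of a convex solver. We consider deterministic methods that access the linear map of the constraint only through primal and dual solutions of subproblems. The subproblems are arbitrary, provided they are jointly convex in the variables and the constraint matrix. For every value $\epsilon<1$ of the second order margin that governs local self-concordance, we construct problems with an $m\times m$ constraint and $n=\Theta(m^2)$ variables on which $\Omega(n)$ subproblems are needed to reduce the error by any fixed factor, however close the starting point is. This order is optimal. For concave objective functions we determine the best dimension-independent local error reduction by $k$ subproblems. In the seminorm of the Hessian it equals $1/T_k(\frac{1+\epsilon}{1-\epsilon})$, where $T_k$ is the Chebyshev polynomial.

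**Key words.** sequential semidefinite programming, convex subproblem, second order sufficient condition, oracle complexity, rational Krylov space, self-concordance.

## 1 Introduction

The sequential semidefinite programming (SSP) methods of [3, 4] solve a nonlinear semidefinite program through a sequence of quadratic ones. Garcés, Gómez Bofill and Jarre [6] extend their local quadratic convergence to the weak second order sufficient condition. The subproblems are then nonconvex, and by [2] the usual convexification destroys superlinear convergence. In [6] the nonconvex subproblems are therefore kept. Their barrier functions are shown to be locally self-concordant, with constants that depend on a margin $\epsilon\in(0,1]$ in the second order condition. Convex subproblems have margin 1.

This leaves open whether a more elaborate use of a convex solver could replace the nonconvex analysis. One might combine several convex subproblems with extrapolation, quasi-Newton updates, trust regions, cuts or penalties. We bound all such schemes at once, as long as they are deterministic and see the constraint map only through the solver (Definition 1). There are two main results.

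- For every $\epsilon<1$ there are problems with margin $\epsilon$ on which a number of convex subproblems proportional to $n$, and to $m^2$, yields almost no progress (Theorem 2). The condition from which [6] derives self-concordance holds along the entire central path of these problems. Since $n$ subproblems reveal all data, the order is optimal.
- If the objective function is concave, the margin does control the complexity. The optimal dimension-independent local reduction of the error by $k$ subproblems, in the seminorm of the Hessian, is exactly $1/T_k(\frac{1+\epsilon}{1-\epsilon})$. Linear semidefinite subproblems attain it (Theorem 3).

The closest earlier results concern particular iterations. The examples in [2, 8] treat SQP-type steps with positive semidefinite Hessian approximations. The local rate of sequential convex programming is determined in [9], and worst case examples for difference-of-convex algorithms are given in [7, 11]. Bounds for all methods are known for more restricted oracles, such as matrix-vector products [1, 10, 12], Euclidean proximal steps [15] and linear minimization [13]. We are not aware of an earlier bound that admits arbitrary convex subproblems.

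We hide a matrix behind rotations that fix all previous answers, an idea due to Nemirovsky [10] (see also [12]). That argument requires the vector to which the matrix is applied to be known before the answer is chosen. The solution of a subproblem, however, depends on the whole hidden matrix. The new step is Lemma 2: if the rotations are chosen to optimize a regularized dual of the subproblem, the answer lies in a rational Krylov space whose poles are of no use to the method.

## 2 Notation and Preliminaries

We write $\mathbb S^m$ for the symmetric $m\times m$ matrices, $A\bullet B=\operatorname{trace}(A^TB)$, and $A^\dagger$ for the Moore-Penrose inverse. Vectors and matrices carry the Euclidean and Frobenius norms, and $\|\cdot\|_2$ is the operator norm.

Two facts from linear algebra are used. First, if $B\succeq0$ and a symmetric matrix $A$ is positive definite on $\ker B$, then $A+\kappa B\succ0$ for all large $\kappa$. Second, if the columns of $X$ and $X'$ lie in a subspace and $X^TX=X'^TX'$, then an orthogonal map of this subspace takes $X$ to $X'$.

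Let $\varphi$ be a closed proper convex function. Then $\partial\varphi$ is maximal monotone and has a closed graph. For $\eta>0$ the conjugate $\psi$ of $\varphi+\frac\eta2\|\cdot\|^2$ is finite, convex and continuously differentiable, and $\xi-\eta\nabla\psi(\xi)\in\partial\varphi(\nabla\psi(\xi))$ for all $\xi$, see [14].

Let $0\le a<a'<1$. Map the $j+1$ extremal points of $T_j$ affinely from $[-1,1]$ to $[a,a']$, and let $\ell_i$ be the Lagrange polynomials of these nodes. The signs of the numbers $\ell_i(1)$ alternate like the extremal values of $T_j$. Interpolation of $T_j$ thus gives

$$\sum_i|\ell_i(1)|=T_j\Big(\frac{2-a-a'}{a'-a}\Big).\tag{1}$$

## 3 Quadratic semidefinite programs

An SSP subproblem has the form

$$\underset{s\in\mathbb R^n}{\text{minimize}}\quad q(s):=b^Ts+\tfrac12s^THs\quad\text{subject to}\quad\mathcal A(s)+C\preceq0,\tag{2}$$

with a linear map $\mathcal A:\mathbb R^n\to\mathbb S^m$. A stationary point is a triple $(\bar s,\bar Y,\bar S)$ with

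$$\mathcal A(\bar s)+C+\bar S=0,\qquad b+H\bar s+\mathcal A^*(\bar Y)=0,\qquad\bar Y\bar S=0,\qquad\bar Y,\bar S\succeq0.\tag{3}$$

### 3.1 Assumptions

We use the assumptions of [6], specialized to (2).

**A1** The point $\bar s$ is a strict local minimizer, and (2) has a strictly feasible point.

**A2** The multiplier $\bar Y$ is unique, and $\bar Y+\bar S\succ0$.

Let the columns of $K$ span $\ker\bar S$. The critical directions form the subspace $\mathcal C:=\{h\mid K^T\mathcal A(h)K=0\}$. The curvature term is the symmetric matrix $\mathcal H$ with $h^T\mathcal Hh=2\bar Y\bullet\mathcal A(h)\bar S^\dagger\mathcal A(h)$.

**A3** The matrix $H+\mathcal H$ is positive definite on $\mathcal C$.

We say that (2) has *margin* $\epsilon$ if

$$-h^THh\le(1-\epsilon)\,h^T\mathcal Hh\qquad\forall\,h\in\mathcal C.\tag{4}$$

This is inequality (35) of [6], restricted to critical directions. Under **A3** it holds for some $\epsilon>0$.

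### 3.2 Convex subproblems

A *query of size* $p\ge1$ is a closed proper convex function $\varphi$ on $\mathbb R^l\times(\mathbb R^n\times\mathbb S^m)^p$, with $l\geq 0$ arbitrary. It represents the subproblem

$$\text{minimize}\quad\varphi(x,s_1,Z_1,\dots,s_p,Z_p)\quad\text{subject to}\quad Z_i=\mathcal A(s_i),\quad i=1,\dots,p.\tag{5}$$

Constraints such as $Z_i+C\preceq0$ are expressed by the value $+\infty$. An ordinary subproblem has size 1.

The equations in (5) define a subspace $\mathcal G$. Its orthogonal complement consists of the points $(0,-\mathcal A^*(Y_1),Y_1,\dots,-\mathcal A^*(Y_p),Y_p)$. An *answer* is a pair $(z,\zeta)\in\mathcal G\times\mathcal G^\perp$ that is reported either as a primal-dual solution,

$$\zeta\in\partial\varphi(z),\tag{6}$$

or as a certificate of irregularity,

$$(z,\zeta)\ne0,\qquad\langle z,\zeta'\rangle+\langle\zeta,z'\rangle\le0\quad\text{whenever }\zeta'\in\partial\varphi(z').\tag{7}$$

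The second case does not occur for well-posed subproblems.

**Lemma 1** *If the set of primal-dual solutions is nonempty and bounded, no pair in $\mathcal G\times\mathcal G^\perp$ satisfies (7).*

**Proof:** Let $(\hat z,\hat\zeta)$ be a solution and $(z,\zeta)$ a certificate. For $t\ge0$ and $\zeta'\in\partial\varphi(z')$, orthogonality gives

$$\langle\hat z+tz-z',\hat\zeta+t\zeta-\zeta'\rangle=\langle\hat z-z',\hat\zeta-\zeta'\rangle-t\big(\langle z,\zeta'\rangle+\langle\zeta,z'\rangle\big)\ge0.$$

By maximal monotonicity, $(\hat z+tz,\hat\zeta+t\zeta)$ is a solution for every $t\ge0$, a contradiction. ■

**Definition 1** *A method of cost $k$ is a deterministic procedure that knows $b,H,C$, makes adaptive queries of total size at most $k$, and returns a point $\hat s$. It has no other access to $\mathcal A$. Its remaining computations are unrestricted.*

Lower bounds refer to the worst case over the admissible answers. If a subproblem has a unique primal-dual solution, the answer is forced by Lemma 1.

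**Remark 1** *The function $\varphi(s,Z)=Y_0\bullet Z$, restricted to $s=s_0$, returns $\mathcal A(s_0)$ and $\mathcal A^*(Y_0)$. Hence residuals and merit functions can be evaluated at cost 1, and cost $n$ suffices to learn $\mathcal A$. A query may contain any positive semidefinite matrix computed from $H$ and earlier answers. It may also contain trust regions, cuts, and convex penalties or barriers in $Z$. The essential restriction is that $\varphi$ is convex before $Z=\mathcal A(s)$ is substituted.*

## 4 Reduction result

In this section the hidden object is a rectangular matrix. Fix $k\ge1$, $d:=5k+2$, $N\ge7k+2$ and numbers $0<\tau<\lambda_1<\dots<\lambda_{k+2}<1$. Put

$$\Lambda:=\operatorname{Diag}(\lambda_1,\dots,\lambda_{k+2},\tau,\dots,\tau)\in\mathbb S^d,\qquad D:=\begin{bmatrix}\Lambda^{-1/2}\\0\end{bmatrix}\in\mathbb R^{N\times d}.\tag{8}$$

Thus $\tau$ occurs $4k$ times and $D^\dagger=[\Lambda^{1/2},0]$. In both $\mathbb R^d$ and $\mathbb R^N$, let $\pi$ be the orthogonal projection onto the first $k+2$ coordinates. Fix $g\in\mathbb R^d$ with $g_i\ne0$ exactly for $i\le k+2$.

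A query of size $p$ to a matrix $L\in\mathbb R^{N\times d}$ consists of a Euclidean space $E_0$, a subspace $\mathcal G_0\subset E_0$, and a closed proper convex function $\varphi$ on $E_0\times\mathbb R^{d\times p}\times\mathbb R^{N\times p}$. Answers are defined by (6) and (7) with the subspaces

$$\begin{aligned}\mathcal G(L)&=\{(z_0,Z_1,Z_2)\mid z_0\in\mathcal G_0,\ Z_2=LZ_1\},\\ \mathcal G(L)^\perp&=\{(\zeta_0,\Xi_1,\Xi_2)\mid\zeta_0\perp\mathcal G_0,\ \Xi_1=-L^T\Xi_2\}.\end{aligned}$$

A pair $O=(O_1,O_2)$ of orthogonal matrices acts by $Oz:=(z_0,O_1Z_1,O_2Z_2)$. It maps $\mathcal G(L)$ onto $\mathcal G(O_2LO_1^T)$.

Let $\mathcal P_j$ be the compact set of polynomials

$$\omega(\lambda)=\prod_{i=1}^j\big(1-\theta_i(1-\lambda)\big),\qquad0\le\theta_i\le\frac1{1-\tau}.$$

They satisfy $\omega(1)=1$ and $0<\omega\le1$ on $(\tau,1]$. For $\omega\in\mathcal P_j$ define

$$\mathcal K_j(\omega):=\Big\{x\in\mathbb R^d\ \Big|\ x_i=g_i\frac{f(\lambda_i)}{\omega(\lambda_i)}\ \ (i\le k+2)\ \text{ for a polynomial }f\text{ with }\deg f\le j\Big\}.\tag{9}$$

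This is a rational Krylov space in the first $k+2$ coordinates, and the other coordinates are free. For $\chi\in\mathcal P_p$ we have $\mathcal K_j(\omega)\subset\mathcal K_{j+p}(\omega\chi)$.

The information revealed at cost $j$ will be contained in subspaces $V_1\subset\mathbb R^d$ and $V_2\subset\mathbb R^N$ with

$$\dim V_1\le2j+1,\qquad\dim V_2\le2j,\qquad V_1+D^\dagger V_2\subset\mathcal K_j(\omega).\tag{10}$$

Let $\mathcal O$ be the compact group of pairs $O$ such that $O_i$ fixes $V_i$ pointwise for $i=1,2$.

**Lemma 2** *Assume (10), and let a query of size $p\le k-j$ be given. Then there exist $O\in\mathcal O$, $\chi\in\mathcal P_p$ and $(z,\zeta)\in\mathcal G(D)\times\mathcal G(D)^\perp$ such that*

*(a) $(Oz,O\zeta)$ is an answer for the matrix $O_2DO_1^T$;*

*(b) the spaces $V_i+\operatorname{range}Z_i+\operatorname{range}\Xi_i$ satisfy (10) with $j+p$ and $\omega\chi$ in place of $j$ and $\omega$.*

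**Proof:**

*Step 1: Choice of the rotations.* Fix $\eta>0$ and let $\psi$ be the conjugate of $\varphi+\frac\eta2\|\cdot\|^2$. Write $\pi\zeta:=(0,\pi\Xi_1,\pi\Xi_2)$, and let $(O,\zeta)$ minimize

$$\Gamma(O,\zeta):=\psi(O\zeta)+\tfrac\eta2\|\zeta\|^2+\tfrac\eta2\|\pi\zeta\|^2\qquad\text{over }\mathcal O\times\mathcal G(D)^\perp.$$

A minimizer exists because $\mathcal O$ is compact and $\psi$ has an affine minorant. Put $u=(u_0,U_1,U_2):=O^T\nabla\psi(O\zeta)$. Stationarity in $\zeta$ and the property of $\psi$ recalled in Section 2 give

$$z:=u+\eta\zeta+\eta\pi\zeta\in\mathcal G(D),\qquad O(\zeta-\eta u)\in\partial\varphi(Ou).\tag{11}$$

*Step 2: Primal and dual parts are aligned.* Let $\hat U_i,\hat\Xi_i$ arise from $U_i,\Xi_i$ by projecting the columns onto $V_i^\perp$. Let $\Pi_i:=\hat\Xi_i^\dagger\hat\Xi_i$ be the projection onto the row space $R_i\subset\mathbb R^p$ of $\hat\Xi_i$. We claim that

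$$\hat U_i=\hat\Xi_iA_i\qquad\text{for some }A_i\in\mathbb S^p,\quad i=1,2.\tag{12}$$

Fix $i$. Let $O'_i$ be the identity on $V_i+\operatorname{range}\Xi_i$ and minus the identity on its orthogonal complement. Let the other component of $O'$ be the identity. Then $O'\in\mathcal O$ and $O'\zeta=\zeta$, so $(OO',\zeta)$ is also a minimizer. Subtracting the two stationarity conditions yields $O'^Tu-u\in\mathcal G(D)$.

This point vanishes outside block $i$. As $D$ is injective, it is zero. Hence the columns of $U_i$ lie in $V_i+\operatorname{range}\Xi_i$, and $\hat U_i=\hat\Xi_iW$ with $W:=\hat\Xi_i^\dagger\hat U_i$.

Next replace $O_i$ by $O_i\exp(t\Omega)$, where $\Omega$ is skew-symmetric and $\Omega V_i=0$. Differentiation of $\Gamma$ at $t=0$ gives $(\hat U_i\hat\Xi_i^T)\bullet\Omega=0$. Thus $\hat U_i\hat\Xi_i^T$ is symmetric, and so is $W\Pi_i=\hat\Xi_i^\dagger(\hat U_i\hat\Xi_i^T)(\hat\Xi_i^\dagger)^T$. The matrix $A_i:=W+(I-\Pi_i)W^T$ is therefore symmetric and satisfies (12).

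*Step 3: Signs.* Consider $a_1\in\mathbb R^d$ and $a_2\in\mathbb R^N$ with

$$a_1=-D^Ta_2,\qquad\pi a_i=0,\qquad a_i\perp V_i+\operatorname{range}\Xi_i\quad(i=1,2).$$

Let $h\in\mathbb R^p$ belong to $R_i$ for each $i$ with $a_i\ne0$. For these $i$ write $h=\hat\Xi_i^Te_i$ with $e_i\in\operatorname{range}\hat\Xi_i$, and put $e_i=0$ otherwise. For $t\ge0$ the point

$$\zeta(t):=\zeta+\sqrt t\,(0,a_1h^T,a_2h^T)$$

lies in $\mathcal G(D)^\perp$. It satisfies $\pi\zeta(t)=\pi\zeta$ and $\|\zeta(t)\|^2=\|\zeta\|^2+t\|h\|^2\sum_i\|a_i\|^2$. The two matrices

$$\hat\Xi_i+\sqrt t\,a_ih^T\qquad\text{and}\qquad\big(I+t\|a_i\|^2e_ie_i^T\big)^{1/2}\hat\Xi_i$$

have their columns in $V_i^\perp$ and share the Gram matrix $\hat\Xi_i^T\hat\Xi_i+t\|a_i\|^2hh^T$. Hence there is $O(t)\in\mathcal O$ with

$$O(t)\zeta(t)=\zeta+\tfrac t2\big(0,\|a_1\|^2e_1h^T,\|a_2\|^2e_2h^T\big)+o(t).$$

Divide the inequality $\Gamma(OO(t),\zeta(t))-\Gamma(O,\zeta)\ge0$ by $t$ and let $t\downarrow0$. If $a_i\neq0$, then $e_i^TU_ih=h^TA_ih$ by (12). We obtain

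$$\sum_{i=1}^2\|a_i\|^2\,h^T(A_i+\eta I)h\ge0.\tag{13}$$

We make two choices of $(a_1,a_2)$.

First, take $a_1=0$ and a unit vector $a_2$ supported on the last $N-d\ge2k$ coordinates. There are at most $2j+p<2k$ orthogonality conditions, so such a vector exists. By (13), $A_2+\eta I$ is positive semidefinite on $R_2$.

Second, take a unit vector $a_1$ supported on the last $4k$ coordinates of $\mathbb R^d$, and $a_2=-\sqrt\tau\,(a_1;0)$. Now there are at most $4j+1+2p<4k$ conditions. By (13), $A_1+\eta I+\tau(A_2+\eta I)$ is positive semidefinite on $R_1\cap R_2$.

Put $B_i:=A_i+2\eta I+\kappa(I-\Pi_i)$. The kernels of $I-\Pi_2$ and of $(I-\Pi_1)+\tau(I-\Pi_2)$ are $R_2$ and $R_1\cap R_2$. For large $\kappa$ we therefore have

$$B_2\succ0,\qquad B_1+\tau B_2\succ0.\tag{14}$$

*Step 4: The rational Krylov space.* Let $B(\lambda):=B_1+\lambda B_2$. By (14), $B(1)\succ(1-\tau)B_2\succ0$. The eigenvalues $\theta_i$ of $B(1)^{-1}B_2$ thus lie in $(0,\frac1{1-\tau})$, and

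$$\chi(\lambda):=\frac{\det B(\lambda)}{\det B(1)}=\prod_{i=1}^p\big(1-\theta_i(1-\lambda)\big)$$

belongs to $\mathcal P_p$.

By (12) the columns of $F_i:=U_i-\Xi_i(A_i+\kappa(I-\Pi_i))$ lie in $V_i$. By (11), $\pi(Z_i-\Xi_iB_i)=\pi F_i$. Moreover $D^\dagger Z_2=Z_1$ and $D^\dagger\Xi_2=-\Lambda\Xi_1$. For $\nu\le k+2$, denote the $\nu$-th rows of $Z_1,\Xi_1,F_1,D^\dagger F_2$ by $z^\nu,\xi^\nu,f_1^\nu,f_2^\nu$. Then

$$z^\nu-\xi^\nu B_1=f_1^\nu,\qquad z^\nu+\lambda_\nu\xi^\nu B_2=f_2^\nu,$$

and consequently $\xi^\nu=(f_2^\nu-f_1^\nu)B(\lambda_\nu)^{-1}$.

The entries of $\chi(\lambda)B(\lambda)^{-1}$ are polynomials of degree at most $p-1$. By (10), the columns of $\Xi_1$ and of $\Lambda\Xi_1$ therefore lie in $\mathcal K_{j+p}(\omega\chi)$. The first row equation gives the same for $Z_1$. Thus $(z,\zeta)$ satisfies (b).

*Step 5: The limit $\eta\to0$.* Choose a sequence $\eta\to0$ along which $O$ and $\chi$ converge. The condition $x\in\mathcal K_{j+p}(\omega\chi)$ says that the vector $(x_i\omega(\lambda_i)\chi(\lambda_i))_{i\le k+2}$ lies in a fixed subspace. Property (b) is therefore preserved under scaling and limits.

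If $(u,\zeta)$ has a convergent subsequence, then $z$ and $u$ have the same limit along it. By (11) and the closedness of the graph of $\partial\varphi$, the limit of $(Oz,O\zeta)$ satisfies (6).

Otherwise $\|(u,\zeta)\|\to\infty$. From $\langle z,\zeta\rangle=0$ and (11) we get $\langle u,\zeta-\eta u\rangle\le0$. For $\zeta'\in\partial\varphi(z')$, monotonicity then yields

$$\langle Ou,\zeta'\rangle+\langle O(\zeta-\eta u),z'\rangle\le\langle z',\zeta'\rangle.$$

After division by $\|(u,\zeta)\|$, the pairs $(u,\zeta-\eta u)$ and $(z,\zeta)$ converge along a subsequence to the same unit vector. Its image under the limit of $O$ satisfies (7). ■

**Theorem 1** *Let a deterministic method make queries of total size at most $k$ to a matrix $L$ and return $(\hat w,\hat y)\in\mathbb R^d\times\mathbb R^N$. Then there are orthogonal matrices $Q_1,Q_2$ with $Q_1g=g$, answers for $L=Q_2DQ_1^T$, and $\omega\in\mathcal P_k$ such that*

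$$Q_1^T\hat w\in\mathcal K_k(\omega),\qquad D^\dagger Q_2^T\hat y\in\mathcal K_k(\omega).$$

For matrix-vector queries and $\omega=1$, this is the classical reduction to Krylov methods [10, 12].

**Proof:** We maintain a pair $Q$ with $Q_1g=g$ and spaces $V_1\ni g$ and $V_2$ that satisfy (10), where $j$ is the cost so far. Every previous answer has the form $(Qz,Q\zeta)$, where $(z,\zeta)\in\mathcal G(D)\times\mathcal G(D)^\perp$ and the columns of $Z_i,\Xi_i$ lie in $V_i$. Initially $Q=(I,I)$, $V_1=\operatorname{span}\{g\}$, $V_2=\{0\}$ and $\omega=1$.

Replacing $Q$ by $QO$ with $O\in\mathcal O$ changes neither $Q_1g$ nor a previous answer. All previous answers thus remain valid for the new matrix $Q_2DQ_1^T$. Given the next query $\varphi$, apply Lemma 2 to $\varphi\circ Q$. Replace $Q$ by $QO$, answer $(Qz,Q\zeta)$, and update $V_1,V_2,\omega$ as in part (b).

When the method stops, (10) holds with $j=k$, since factors with $\theta_i=0$ may be added to $\omega$. Each $V_i^\perp$ contains a unit vector in $\ker\pi$, because $\dim V_i<4k$. A last replacement of $Q$ by $QO$ therefore moves the $V_1^\perp$-component of $Q_1^T\hat w$ and the $V_2^\perp$-component of $Q_2^T\hat y$ into $\ker\pi$. The claim follows from (10). ■

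The next lemma shows that the denominator $\omega$ does not help. Let $\ell_i$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_{k+2}$, and put

$$w^\circ:=-(\Lambda^{-1}-I)^{-1}g,\qquad c_i:=\lambda_i|\ell_i(1)|>0,\qquad c:=\sum_{i=1}^{k+2}c_i.\tag{15}$$

**Lemma 3** *For every $\omega\in\mathcal P_k$ and $x\in\mathcal K_k(\omega)$,*

$$\sum_{i=1}^{k+2}c_i\Big(\frac{x_i}{w_i^\circ}-1\Big)^2\ge\frac1c.\tag{16}$$

**Proof:** With $f$ as in (9), the polynomial $P(\lambda):=(1-\lambda)f(\lambda)+\lambda\omega(\lambda)$ has degree at most $k+1$, and $P(1)=1$. Since $w_i^\circ=-\lambda_ig_i/(1-\lambda_i)$, we have $P(\lambda_i)=\lambda_i\omega(\lambda_i)(1-x_i/w_i^\circ)$. As $0<\omega(\lambda_i)\le1$,

$$1=\sum_i\ell_i(1)P(\lambda_i)\le\sum_ic_i\Big|\frac{x_i}{w_i^\circ}-1\Big|.$$

The Cauchy-Schwarz inequality gives (16). ■

## 5 Lower bounds for nonconvex quadratic SDP subproblems

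Throughout this section, $k\ge1$ and $1\le r<m$ are integers with $N:=r(m-r)\ge7k+2$.

### 5.1 A family of examples

Let $L=Q_2DQ_1^T$ with orthogonal $Q_1,Q_2$ and $Q_1g=g$, and let $\gamma\ge0$. The variable is $s=(M,w,v)\in\mathbb S^r\times\mathbb R^d\times\mathbb R^N$. Put

$$y:=\sqrt{1+\gamma^2}\,Lw-\gamma v,$$

and define $X\in\mathbb R^{(m-r)\times r}$ by $\operatorname{vec}X=y/\sqrt2$. Consider

$$\text{minimize}\quad\operatorname{trace}M+g^Tw-\tfrac12\|w\|^2+\tfrac12\|v\|^2\quad\text{subject to}\quad S(s):=\begin{bmatrix}M&X^T\\X&I\end{bmatrix}\succeq0.\tag{17}$$

This problem has the form (2), the point $s=0$ is feasible, and only $\mathcal A$ depends on $Q_1,Q_2$. For $\gamma=0$ we delete the variable $v$, so that $H\preceq0$.

The constraint is equivalent to $\Sigma:=M-X^TX\succeq0$. Expanding the squares gives

$$q(s)=\operatorname{trace}\Sigma+\tfrac12\big\|\sqrt{1+\gamma^2}\,v-\gamma Lw\big\|^2+q_0(w),\qquad q_0(w):=g^Tw+\tfrac12w^T(L^TL-I)w.\tag{18}$$

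Since $L^TL=Q_1\Lambda^{-1}Q_1^T\succ I$, there is exactly one local minimizer $\bar s$. It is global and satisfies

$$\bar w=Q_1w^\circ,\qquad\bar v=\frac{\gamma L\bar w}{\sqrt{1+\gamma^2}},\qquad\bar M=\bar X^T\bar X,\qquad\|\bar M\|\le\tfrac12\|Dw^\circ\|^2.\tag{19}$$

**Lemma 4** *(a) Problem (17) satisfies **A1-A3** with $\operatorname{rank}\bar Y=r$. It has margin $\epsilon$ if*

$$\lambda_{k+2}\le1-\frac{\epsilon}{1+(1-\epsilon)\gamma^2}.\tag{20}$$

*(b) A query (5) for problem (17) is equivalent to a query of the same size to $L$.*

**Proof:** (a) The point $(I,0,0)$ is strictly feasible, so **A1** holds and a multiplier exists. Put

$$J:=\begin{bmatrix}\bar X^T\\I\end{bmatrix},\qquad K:=\begin{bmatrix}I\\-\bar X\end{bmatrix}.$$

Then $\bar S=JJ^T$, and the columns of $K$ span $\ker\bar S$. Every multiplier has the form $KWK^T$, and stationarity in $M$ forces $W=I$. This proves **A2**.

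Let $h=(\dot M,\dot w,\dot v)\in\mathcal C$, with associated increments $\dot y,\dot X,\dot S$. The equation $K^T\dot SK=0$ determines $\dot M$ linearly from $(\dot w,\dot v)$. It also shows that the columns of $\dot SK$ lie in $\operatorname{range}J$, and comparison of the lower blocks gives $\dot SK=J\dot X$. As $J^T\bar S^\dagger J=I$, we obtain

$$h^T\mathcal Hh=2\|\dot X\|^2=\|\dot y\|^2,\qquad h^THh=\|\dot v\|^2-\|\dot w\|^2.$$

The sum of these terms equals $\|\sqrt{1+\gamma^2}\,\dot v-\gamma L\dot w\|^2+\dot w^T(L^TL-I)\dot w$, which proves **A3**.

For arbitrary $(\dot w,\dot v)$, minimization over $\dot v$ yields

$$\|\dot v\|^2+(1-\epsilon)\|\dot y\|^2\ge\frac{(1-\epsilon)(1+\gamma^2)}{1+(1-\epsilon)\gamma^2}\|L\dot w\|^2\ge\|\dot w\|^2.\tag{21}$$

The last step uses (20) and $\|L\dot w\|^2\ge\|\dot w\|^2/\lambda_{k+2}$. This proves (4).

(b) In each copy of $\mathbb R^n\times\mathbb S^m$, replace the block $Z_{21}$ of $Z$ by the new coordinate

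$$y':=\frac{\gamma v-\sqrt2\operatorname{vec}Z_{21}}{\sqrt{1+\gamma^2}}.$$

This defines an invertible linear map $\Theta$ that does not depend on $L$. The equation $Z=\mathcal A(s)$ becomes $y'=Lw$, together with the known equations $Z_{11}=-M$ and $Z_{22}=0$. The known equations define $\mathcal G_0$. Orthogonality, (6) and (7) are invariant under $(\varphi,z,\zeta)\mapsto(\varphi\circ\Theta^{-1},\Theta z,\Theta^{-T}\zeta)$. ■

### 5.2 Indefinite Hessians

We first show that no margin below 1 guarantees progress with few convex subproblems. The starting point is $s=0$.

**Theorem 2** *Let $\epsilon,\delta\in(0,1)$ and $n=\frac{r(r+1)}2+5k+2+N$. There are data $b,H,C$ with $\|H\|_2=\|C\|_2=1$ and $C\preceq0$ that have the following property. For every method of cost $k$ there are a map $\mathcal A$ and admissible answers such that (2) satisfies **A1-A3** with margin $\epsilon$ at its unique minimizer $\bar s$,*

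$$\|\mathcal A\|_2\le\frac{9(k+1)}{\sqrt{\delta(1-\epsilon)}},\qquad0<\|\bar s\|\le\delta,$$

*and*

$$\|\hat s-\bar s\|^2\ge(1-\delta)\|\bar s\|^2.\tag{22}$$

*For another choice of $b$, the same holds with (22) replaced by the statement that $\hat s$ is infeasible or*

$$q(\hat s)-q(\bar s)\ge(1-\delta)\big(q(0)-q(\bar s)\big).\tag{23}$$

For $r=\lfloor m/2\rfloor$ the theorem applies with $k=m^2/28-O(1)$ and $n=\Theta(m^2)$. For $r=1$ it applies with $m=7k+3$ and $n=12k+5$. In both cases $k$ is proportional to $n$, which is the optimal order by Remark 1.

**Proof:** Put

$$\beta:=\frac\delta{8(k+1)^2},\qquad\gamma^2:=\frac1{(1-\epsilon)\beta},\qquad\tau:=\frac14,$$

and let $\lambda_1,\dots,\lambda_{k+2}$ be the extremal points of $T_{k+1}$ on $[\frac12,1-\beta]$. Then (20) holds. Since $\|L\|_2=2$ and $\gamma\ge1$, we have $\|\mathcal A\|_2\le\sqrt{4+5\gamma^2}\le3\gamma$, which gives the stated bound.

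By (1),

$$c\le\bar c:=\sum_i|\ell_i(1)|=T_{k+1}\Big(\frac{1+2\beta}{1-2\beta}\Big)=\cosh\Big(2(k+1)\operatorname{artanh}\sqrt{2\beta}\Big).$$

Using $\cosh^{-2}=1-\tanh^2$, and $\tanh(jt)<j\tanh t$ for $j\ge2$ and $t>0$, we obtain

$$\bar c^{\,-2}>1-8(k+1)^2\beta=1-\delta.\tag{24}$$

For (22), choose $g$ such that $(w_i^\circ)^2=\sigma^2c_i$, where $\sigma>0$ is small. Then $\|\bar w\|^2=\sigma^2c$ and $\|L\bar w\|^2=\sigma^2\bar c$. Write the output of the method as $\hat s=(\hat M,\hat w,\hat v)$, and put $\hat y:=\sqrt{1+\gamma^2}\,\hat v/\gamma$.

By Lemma 4 (b) and Theorem 1, we can choose $L$ and the answers so that $x:=Q_1^T\hat w$ and $x':=D^\dagger Q_2^T\hat y$ lie in $\mathcal K_k(\omega)$. Lemma 3 gives

$$\begin{aligned}\|\hat w-\bar w\|^2&\ge\sum_{i\le k+2}(x_i-w_i^\circ)^2\ge\frac{\sigma^2}c\ge\bar c^{\,-2}\|\bar w\|^2,\\ \|\hat y-L\bar w\|^2&\ge\sum_{i\le k+2}\frac{(x'_i-w_i^\circ)^2}{\lambda_i}\ge\frac{\sigma^2}c\ge\bar c^{\,-2}\|L\bar w\|^2.\end{aligned}$$

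Hence $\|\hat s-\bar s\|^2\ge\bar c^{\,-2}(\|\bar w\|^2+\|\bar v\|^2)$. By (19), $\|\bar M\|=O(\sigma^2)$ uniformly in $Q_1,Q_2$. For small $\sigma$, we thus have $\|\bar s\|\le\delta$, and (24) implies (22).

For (23), choose $g$ such that $(\lambda_i^{-1}-1)(w_i^\circ)^2=\sigma^2c_i$, and apply Theorem 1 again. Now $q(0)-q(\bar s)=\sigma^2c/2$. If $\hat s$ is feasible, (18) and Lemma 3 give

$$q(\hat s)-q(\bar s)\ge q_0(\hat w)-q_0(\bar w)\ge\frac12\sum_{i\le k+2}(\lambda_i^{-1}-1)(x_i-w_i^\circ)^2\ge\frac{\sigma^2}{2c}.$$

The claim follows from $c\le\bar c$ and (24). ■

**Remark 2** *These examples are benign for the barrier approach of [6]. Let $\Phi(s):=-\log\det S(s)$. For every $\mu>0$, the minimizer of $q/\mu+\Phi$ satisfies*

$$-\frac{h^THh}\mu\le(1-\epsilon)\,h^T\nabla^2\Phi(s)h\qquad\forall\,h\in\mathbb R^n.$$

*This is condition (40) of [6], from which the self-concordance inequalities are derived there. Moreover, one Newton step for $q/\mu+\Phi$ from $(\mu I,0,0)$ finds $(\bar w,\bar v)$, and thus $\bar s$.*

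**Proof:** We have $\Phi=-\log\det\Sigma$, and by (18) the minimizer has $\Sigma=\mu I$. At any point with $\Sigma=\mu I$,

$$h^T\nabla^2\Phi(s)h=\|\dot\Sigma\|^2/\mu^2+\|\dot y\|^2/\mu.$$

The first claim now follows from (21). At $(\mu I,0,0)$ the quadratic model of $q/\mu+\Phi$ is, up to a constant,

$$\frac{\|\dot M\|^2}{2\mu^2}+\frac1\mu\Big(\tfrac12\big\|\sqrt{1+\gamma^2}\,\dot v-\gamma L\dot w\big\|^2+q_0(\dot w)\Big).$$

Its minimizer is $(0,\bar w,\bar v)$. ■

### 5.3 Concave objective functions

For $H\preceq0$ we measure errors in the seminorm $|s|_H:=(-s^THs)^{1/2}$. For $\epsilon\in(0,1)$ put

$$E_k(\epsilon):=\frac1{T_k\big(\frac{1+\epsilon}{1-\epsilon}\big)}=\frac{2\rho^k}{1+\rho^{2k}},\qquad\rho:=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}.$$

**Theorem 3** *(a) Let (2) satisfy **A1-A3** with margin $\epsilon$ and $H\preceq0$. Given $\epsilon$ and a point $s^0$ near $\bar s$, a method of cost $k$ with linear semidefinite subproblems finds $s^k$ with*

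$$|s^k-\bar s|_H\le E_k(\epsilon)\,|s^0-\bar s|_H+o(\|s^0-\bar s\|)\qquad(s^0\to\bar s).$$

*(b) Let $\delta\in(0,1)$ and $n=\frac{r(r+1)}2+5k+2$. There are data $b,H,C$ with $H\preceq0$ that have the following property. For every method of cost $k$ there are a map $\mathcal A$ and admissible answers such that (2) satisfies **A1-A3** with margin $\epsilon$, $\|\bar s\|\le\delta$, and*

$$|\hat s-\bar s|_H\ge(1-\delta)\,E_k(\epsilon)\,|\bar s|_H>0.$$

*On these problems the bound in (a) holds for every $s^0$ without the remainder term.*

Part (a) is the classical Chebyshev acceleration [16] of sequential convex programming. We include it to show that (b) is exact.

**Proof:** (a) Consider the linear semidefinite program of minimizing $(b+Hs)^Ts'$ over the feasible points $s'$ of (2). For $s=\bar s$ it has the stationary point $(\bar s,\bar Y,\bar S)$. It satisfies **A1-A3** there, since $\mathcal H\succeq H+\mathcal H$.

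By [6, Theorem 1], for $s$ near $\bar s$ it has a locally unique stationary point, which depends differentiably on $s$. The derivative at $\bar s$ in a direction $e$ solves

$$\mathcal A(\dot s)+\dot S=0,\qquad\mathcal A^*(\dot Y)=-He,\qquad\bar Y\dot S+\dot Y\bar S+\dot S\bar Y+\bar S\dot Y=0.$$

The stationary points of a convex program form a convex set, so this one is unique. Denote its primal part by $F(s)$. It is obtained by a query of size 1.

Choose an orthonormal basis with $\bar Y=\operatorname{Diag}(Y_1,0)$ and $\bar S=\operatorname{Diag}(0,S_2)$, where $Y_1,S_2\succ0$. The third equation gives $\dot S_{11}=0$, $\dot Y_{22}=0$ and $\dot Y_{12}=-Y_1\dot S_{12}S_2^{-1}$. Hence $\dot s\in\mathcal C$, and for all $h\in\mathcal C$,

$$-h^THe=\dot Y\bullet\mathcal A(h)=2\big(Y_1\mathcal A(\dot s)_{12}S_2^{-1}\big)\bullet\mathcal A(h)_{12}=h^T\mathcal H\dot s.$$

Let the columns of $P$ be a basis of $\mathcal C$, and put $W:=P(P^T\mathcal HP)^{-1}P^T$, with $W=0$ if $\mathcal C=\{0\}$. Then $F'(\bar s)=-WH$. By (4), the symmetric matrix $R:=(-H)^{1/2}W(-H)^{1/2}$ has its spectrum in $[0,1-\epsilon]$. It satisfies $(-H)^{1/2}F'(\bar s)=R(-H)^{1/2}$.

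Let $t_1,\dots,t_k$ be the zeros of $T_k$, mapped to $[0,1-\epsilon]$, and set

$$s^j:=\frac{F(s^{j-1})-t_js^{j-1}}{1-t_j},\qquad f(\lambda):=\prod_{j=1}^k\frac{\lambda-t_j}{1-t_j}.$$

By the chain rule,

$$(-H)^{1/2}(s^k-\bar s)=f(R)(-H)^{1/2}(s^0-\bar s)+o(\|s^0-\bar s\|).$$

Since $|f|\le E_k(\epsilon)$ on $[0,1-\epsilon]$, the claim follows.

(b) Use (17) with $\gamma=0$, so that $|s|_H=\|w\|$. Let $\lambda_2,\dots,\lambda_{k+2}$ be the extremal points of $T_k$ on $[a,1-\epsilon]$, and let $0<\lambda_1=2\tau<a$. Then (20) holds.

Let $\tilde\ell_i$ be the Lagrange polynomials of $\lambda_2,\dots,\lambda_{k+2}$ alone. As $\lambda_1\to0$, we have $c_1\to0$ and

$$c_i=\frac{\lambda_i(1-\lambda_1)}{\lambda_i-\lambda_1}|\tilde\ell_i(1)|\to|\tilde\ell_i(1)|\qquad(i\ge2).$$

By (1), $c\to T_k\big(\frac{1+\epsilon-a}{1-\epsilon-a}\big)$. Choosing first $a$ and then $\lambda_1$ small, we obtain $1/c\ge(1-\delta)E_k(\epsilon)$.

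Choose $g$ with $(w_i^\circ)^2=\sigma^2c_i$, where $\sigma>0$ is so small that (19) gives $\|\bar s\|\le\delta$. Lemma 4, Theorem 1 and Lemma 3 yield a matrix $L$ and answers with

$$\|\hat w-\bar w\|^2\ge\sigma^2/c=\|\bar w\|^2/c^2.$$

Finally, on these problems $F$ is defined everywhere, and its $w$-component is the affine function $(L^TL)^{-1}(w-g)$. The spectrum of $(L^TL)^{-1}$ lies in $(0,1-\epsilon]$, so the estimate in (a) holds without remainder. ■

## 6 Discussion

The barrier analysis of [6] uses a convexity that appears only after the constraint map is substituted, when the curvature of the cone compensates the negative curvature of $H$. Reduced SQP methods such as [5] also combine the Hessian with the curvature of the cone. Theorem 2 shows that a small number of jointly convex subproblems cannot imitate this step, even if the margin is close to 1. On the same examples, one Newton step for the nonconvex barrier problem determines the solution. Theorem 3 shows that for concave objective functions no choice of convex subproblems has a better dimension-independent guarantee than linear ones.

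These are bounds on information and do not restrict the running time of algorithms that read $\mathcal A$ explicitly. The model also does not allow $\mathcal A^*$ in the constraints of a subproblem, since the Newton system of Remark 2 could then be posed as a feasibility problem. The dimension of the examples grows with $k$, as it must by Remark 1, and in Theorem 2 so does $\|\mathcal A\|_2$. The construction of the rotations uses that the method is deterministic. Whether the same bounds hold for randomized methods is not settled here.

## References

[1] Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. (2024): Query lower bounds for log-concave sampling. J. ACM **71**

[2] Diehl, M., Jarre, F., Vogelbusch, C.H. (2006): Loss of superlinear convergence for an SQP-type method with conic constraints. SIAM J. Optim. **16**, 1201–1210

[3] Fares, B., Noll, D., Apkarian, P. (2002): Robust control via sequential semidefinite programming. SIAM J. Control Optim. **40**, 1791–1820

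[4] Freund, R.W., Jarre, F., Vogelbusch, C.H. (2007): Nonlinear semidefinite programming: sensitivity, convergence, and an application in passive reduced-order modeling. Math. Program. **109**, 581–611

[5] Fu, W., Chen, Z. (2020): Superlinear convergence of an SQP-type method for nonlinear semidefinite programming. Int. J. Numer. Anal. Model. **17**, 592–612

[6] Garcés, R., Gómez Bofill, W., Jarre, F. (2008): Two theoretical results for sequential semidefinite programming. Preprint, February 1, 2008

[7] Gratton, S., Toint, Ph.L. (2026): Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970

[8] Jarre, F. (2003): On an approximation of the Hessian of the Lagrangian. Optimization Online

[9] Messerer, F., Baumgärtner, K., Diehl, M. (2021): Survey of sequential convex programming and generalized Gauss-Newton methods. ESAIM Proc. Surveys **71**, 64–88

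[10] Nemirovsky, A.S. (1992): Information-based complexity of linear operator equations. J. Complexity **8**, 153–175

[11] Nguyen Thai An (2026): Secant acceleration of DC iterations. arXiv:2612.00895

[12] Ouyang, Y., Xu, Y. (2021): Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35

[13] Pokutta, S. (2026): Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590

[14] Rockafellar, R.T. (1970): *Convex Analysis*. Princeton University Press

[15] Woodworth, B., Srebro, N. (2016): Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems **29**

[16] Young, D. (1953): On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. **32**, 243–255
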